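# Optimal Integer and Fractional Covers: A Second-Order Bound on Their Ratio When Overlaps Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Lovász and Chvátal bounded the ratio between the integer and fractional optima of a set covering problem by $1+\ln d$, where $d$ is the largest column sum. We lower this bound by a term of order $\ln\ln d$ in two settings. For arbitrary nonnegative costs, if an optimal fractional cover has average overlap at most $d^{-\varepsilon}$, with $\varepsilon>0$ fixed, the ratio is at most $\ln d-(1-o(1))\ln\ln d$. For unit costs and a square matrix with all row and column sums equal to $d$, if each row starts at most $d^3/(\ln d)^{1+\varepsilon}$ closed walks of length four, the ratio is at most $\ln d-\Omega_\varepsilon(\ln\ln d)$ for the matrix or its transpose. In both settings the order of the saving is best possible. The results apply to domination in regular graphs and to covering abelian groups by translates.

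---

Let $A$ be an $m\times n$ 0-1 matrix without zero rows, let $c\ge 0$ be a cost vector, and let $e$ be the vector of ones. We compare the set covering problem

$$z_C=\min\{cx\mid Ax\ge e,\ x\text{ binary}\}\tag{C}$$

with its relaxation

$$z_F=\min\{cx\mid Ax\ge e,\ x\ge0\}.\tag{F}$$

Their feasible solutions are *covers* and *fractional covers*. We write $S_j$ for the set of rows covered by column $j$, and put $d=\max_j|S_j|$ and $\ell=\ln d$. For unit costs we also denote the integer optimum by $z_{C(A)}$.

The analysis of the greedy heuristic by Johnson [9], Lovász [11] and Stein [12], extended to arbitrary costs by Chvátal [5], gives

$$z_C\le H(d)\,z_F\le(1+\ln d)\,z_F,\tag{1}$$

where $H(d)$ is the harmonic number. Balas [2] observed that the sharpness of $H(d)$ for the heuristic does not settle its sharpness for $z_C/z_F$. He determined the worst value of this ratio, for unit costs, in terms of $n$.

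In terms of $d$, the leading term of (1) is correct, and the question concerns the next one. Random matrices fall short of $\ln d$ by a multiple of $\ln\ln d$, as does Trevisan's hardness bound [13]. The published improvements of (1) known to us are much smaller. Fujito and Okumura [7] gain an additive constant, and Berger and Holzman [3] settle $d=3$ for unit costs. For arbitrary costs, Gupta, Lee and Li [8] obtain the approximation ratio $H(d)-\Omega((\ln d)^2/d)$. The nibble method of Frankl and Rödl [6] and Pippenger gives nearly perfect covers when *every* pair of rows is covered together sufficiently rarely; see Kahn [10], and Alon, Bollobás, Kim and Vu [1].

Here we obtain a saving of order $\ln\ln d$ from conditions on *average* overlap. For a vector $x\ge0$, put

$$\rho_{ik}=\sum_{j:\ i,k\in S_j}x_j .$$

The *overlap* of a fractional cover $x$ with $cx>0$ is

$$\beta(x)=\frac1{cx}\sum_j c_jx_j\beta_j,\qquad \beta_j=\frac1{d^2}\sum_{i,k\in S_j,\ i\ne k}\rho_{ik}.\tag{2}$$

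Theorem 1 saves about $\ln\ln(1/\beta)$ in (1). Theorem 2 shows that for a regular square matrix, an overlap of $(\ln d)^{-1-\varepsilon}$ at each row already saves a multiple of $\ln\ln d$, for $A$ or for $A^T$. Theorem 3 gives the corresponding lower bounds. We do not determine the second-order term when overlaps are unrestricted.

A bound on average overlap allows large groups of strongly correlated rows, and these groups may dominate once most rows have been covered. We control them by attaching stopped martingales to the rows.

We use two tools. The first is ordinary randomized rounding. To *sample with intensity* $y$ is to draw independent Poisson variables with means $y_j$ and select the columns whose variable is positive. The expected cost is at most $cy$, and row $i$ is missed with probability $\exp(-(Ay)_i)$. We often combine this with the convexity inequality

$$t^v\le1+tv\qquad(t\ge1,\ 0\le v\le1).\tag{3}$$

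The second tool is the following *process with rates* $x$. Put $r_i=(Ax)_i$. Each row has a weight $W_i$, with initial value $w_i\ge0$. The rows of a set $V$ are initially *active*, and the others are *frozen*.

- Column $j$ arrives at the times of a Poisson process of rate $x_j$, independently of the other columns. It is then selected, and its active rows *die*: their weights become 0.
- The weight of an active row grows according to $dW_i/dt=r_iW_i$.
- Active rows may be frozen by any rule depending only on the past. The weight of a frozen row never changes.

For a tuple $J$ of rows, $W_J$ and $w_J$ denote the products of the weights of its entries.

**Lemma 1.** Suppose that the entries of $J$ lying in $V$ are distinct, and let $R$ be the sum of $\rho_{ik}$ over the unordered pairs of these entries. Then at time $t$,

$$w_J\le \mathbb E W_J\le e^{tR}w_J .$$

In particular, $\mathbb EW_i=w_i$.

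**Proof.** Let $J'$ be the set of currently active entries. The product grows at relative rate $\sum_{i\in J'}r_i$. It drops to 0 at the total rate of the columns meeting $J'$, which lies between $\sum_{i\in J'}r_i-R$ and $\sum_{i\in J'}r_i$. Hence $0\le \frac{d}{dt}\mathbb EW_J\le R\,\mathbb EW_J$. ‖

Lemma 1 is useful only for weakly correlated rows. The next lemma disposes of the other pairs. Fix $\delta>0$ with $\delta<r_k$ for all $k\in V$. Call $k,k'\in V$ *close* if $\rho_{kk'}>\delta$, so that each row of $V$ is close to itself. A tuple is *separated* if no two of its positions hold close rows.

**Lemma 2.** Run the process for time $t$. Suppose that the final weights always satisfy

$$\sum_{k,k'\in V}\rho_{kk'}W_kW_{k'}F_kF_{k'}\le Md\sum_{k\in V}W_kF_k^2\qquad\text{for all }F\ge0.\tag{4}$$

Let $i\in V$, and let $f\ge0$ be a fixed symmetric function of $h$-tuples of rows, with $f(J)=0$ unless $(i,J)$ is separated. Put

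$$Y=d^{-h}\sum_Jf(J)W_J,\qquad \mu=d^{-h}\sum_Jf(J)w_J,$$

$$q_b=d^{-b}\sum_{I\in V^b}w_I\Big(d^{\,b-h}\sum_Jf(I,J)w_J\Big)^2,$$

where in $q_b$ the inner sum is over $(h-b)$-tuples. Then, with $\eta=3h^2t\delta$ and $K=h^2M/\delta$,

$$\mathbb E\big[W_i(Y-\mu)^2\big]\le w_i\Big((e^\eta-1)\mu^2+e^\eta\sum_{b=1}^hK^bq_b\Big).\tag{5}$$

**Proof.** For $I\in V^b$ let $F(I)=d^{\,b-h}\sum_Jf(I,J)W_J$, and let

$$Q_b=d^{-b}\sum_{I\in V^b}W_IF(I)^2 .$$

Thus $Q_0=Y^2$. Expand $F(I)^2$ as a sum over pairs $J,J'$. Let $U_b$ be the part of $Q_b$ in which no entry of $J$ is close to an entry of $J'$.

In each remaining term, one of at most $h^2$ pairs of positions holds rows with $\rho_{kk'}/\delta>1$. By the symmetry of $f$ and by (4), these terms contribute to $F(I)^2$ at most

$$\frac{h^2}{\delta d^2}\sum_{k,k'\in V}\rho_{kk'}W_kW_{k'}F(I,k)F(I,k')\le\frac Kd\sum_{k\in V}W_kF(I,k)^2 .$$

Therefore $Q_b\le U_b+KQ_{b+1}$ for $b<h$. Since $Q_h=U_h$, we get $Y^2\le\sum_{b=0}^hK^bU_b$.

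In every nonzero term of $W_iU_b$, the tuple $(i,I,J,J')$ is separated and has at most $2h+1$ entries. Lemma 1 gives $\mathbb E[W_iU_b]\le e^\eta w_iq_b$, where $q_0=\mu^2$. It also gives $\mathbb E[W_iY]\ge w_i\mu$ and $\mathbb EW_i=w_i$. Expanding $(Y-\mu)^2$ now yields (5). ‖

Unless a subscript indicates otherwise, the constants implied by $O(\cdot)$ are absolute.

**Theorem 1.** Let $c\ge0$, and let $x$ be a fractional cover with $\beta(x)\le e^{-L}$, where $3\le L\le\sqrt d$. Then

$$z_C\le\big(\ln d-\ln L+2\ln\ln(L\ln d)+O(1)\big)\,cx.\tag{6}$$

**Proof.** We may assume that $Ax=e$. Indeed, spread the weight $x_j$ uniformly over the subcolumns

$$\{i\in S_j\mid u\le1/(Ax)_i\},\qquad 0\le u\le1,$$

each with cost $c_j$. There are finitely many of them. Keeping the same value of $d$, this preserves $cx$ and does not increase $\beta(x)$. A cover by subcolumns gives a cover by columns of no greater cost.

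Put $\Lambda=\ln(L\ell)$ and $h=\lfloor L/(100\Lambda)\rfloor$. If $h<3$, then (6) follows from (1). Otherwise put

$$\lambda=\frac h{\ln h},\qquad s=\ln\frac d\lambda,\qquad \delta=\frac1{h^3\ell},\qquad\sigma=e^{-L/2}.$$

We have $1\le s\le\ell$ and $s\le\ln d-\ln L+2\ln\Lambda+O(1)$. It suffices to construct a random cover of expected cost $(s+O(1))cx$.

Give row $i$ the price $\pi_i=\sum_{j:\,i\in S_j}c_jx_j$. Some column covers $i$ at cost at most $\pi_i$, and $\sum_i\pi_i\le d\,cx$.

Run the process with rates $x$ for time $s$, starting with all rows active and of weight 1. Whenever a column $j$ has an active row and

$$\sum_{k\in S_j\text{ active}}\pi_kW_k\ge dc_j,$$

*buy* it: select it and freeze its active rows. The arrivals have expected cost at most $s\,cx$. The purchases cost at most $d^{-1}\sum_i\pi_iW_i$, whose expectation is at most $cx$. The uncovered rows form the set $U$ of rows still active. Each row belongs to $U$ with probability at most $\lambda/d$, and then has weight $d/\lambda$.

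We first verify (4). Write $W_k=W_k'+W_k''$ with $W_k'=\min\{W_k,1\}$. Weight is gained only while a row is active, so the purchase rule gives $\sum_{k\in S_j}\pi_kW_k''\le sdc_j$. Rows of price 0 are frozen at time 0, so they have $W''_k=0$ and can be omitted from the last sum below. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{k\in S_j}W_kF_k\Big)^2\le2d\sum_{k\in S_j}W_k'F_k^2+2sdc_j\sum_{k\in S_j}\frac{W_k''F_k^2}{\pi_k}.$$

Multiplying by $x_j$ and summing proves (4) with $M=2s$; this is a form of Schur's test. In Lemma 2 we thus have

$$\eta\le3/h,\qquad K\le2h^5\ell^2\le e^{5\Lambda},\qquad K^h\le e^{L/20}.$$

Next, extend each $S_j$ to a set $\bar S_j$ of exactly $d$ rows by adding dummy rows. These lie outside $V$, have constant weight 1, and need not be covered. Define

$$\varphi_j=d^{-h-1}\sum_{J\in\bar S_j^{\,h+1}\text{ separated}}W_J .$$

By Lemma 1, $\mathbb E\varphi_j\le e^\eta=O(1)$. We will show that $\varphi_j$ is nevertheless large on average over the columns containing a typical uncovered row.

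Call an incidence $(i,j)$, with $i\in S_j$, *good* if

$$\beta_j\le\sigma\qquad\text{and}\qquad\sum_{k\in S_j\setminus\{i\}}\rho_{ik}\le\sigma d .$$

Column $j$ has at most $d\beta_j/\sigma$ bad incidences. Let $B_j$ count those whose row is in $U$. Then

$$\mathbb E\sum_jc_jx_jB_j\le\lambda\sigma\,cx.\tag{7}$$

Call row $i$ *good* if its good incidences carry at least half of its $x$-weight. For such a row, apply Lemma 2 with

$$f(J)=\sum\{x_j\mid (i,j)\text{ good},\ J\in\bar S_j^{\,h}\}$$

when $(i,J)$ is separated, and $f(J)=0$ otherwise. Denote the resulting quantities by $Y_i$ and $\mu_i$.

For a good incidence $(i,j)$ and a uniform $J\in\bar S_j^{\,h}$, the probability that $(i,J)$ is not separated is at most $h^2(1/d+\sigma/\delta)\le1/2$. Hence $1/4\le\mu_i\le1$. For $b\ge1$, with $j,j'$ ranging over the good incidences of $i$,

$$q_b\le\sum_{j,j'}x_jx_{j'}\Big(\frac{|(S_j\cap S_{j'})\setminus\{i\}|}d\Big)^b\le\sum_j\frac{x_j}d\sum_{k\in S_j\setminus\{i\}}\rho_{ik}\le\sigma .$$

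The right-hand side of (5) is therefore $O(1/h)$. Since $W_i=d/\lambda$ on $U$,

$$\Pr(i\in U,\ Y_i<1/8)=O\Big(\frac\lambda{hd}\Big).\tag{8}$$

Keeping only the tuples that contain $i$, we obtain for every good row $i\in U$

$$\sum_{j:\,i\in S_j}x_j\varphi_j\ge(h+1)\frac{W_i}dY_i\ge\frac h\lambda Y_i.\tag{9}$$

Now consider the linear program

$$\min\Big\{(\ln h)\,cy+\sum_{i\in U}\pi_iv_i\ \Big|\ (Ay)_i+v_i\ge1\ (i\in U),\ y\ge0,\ 0\le v\le1\Big\}.\tag{10}$$

Set $y_j=x_j(8\lambda\varphi_j/h+2B_j)$. Set $v_i=1$ for the good rows with $Y_i<1/8$, and $v_i=0$ otherwise. This is feasible: (9) takes care of the other good rows, and the terms $2x_jB_j$ take care of the rows that are not good. By (7), (8) and the bound on $\mathbb E\varphi_j$, the expected value of (10) is $O(cx)$.

Finally, take an optimal solution of (10), sample with intensity $(\ln h)y$, and cover each remaining row by its cheapest column. By (3), a row of $U$ is missed by the sample with probability at most $1/h+v_i$. The expected additional cost is thus at most the value of (10) plus $\sum_{i\in U}\pi_i/h$. Both have expectation $O(cx)$. ‖

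The quantities $\varphi_j$ are needed only in the analysis. The cover itself comes from the process and one linear program.

For $\beta(x)\le d^{-\varepsilon}$, the factor in (6) becomes

$$\ln d-\ln\ln d+2\ln\ln\ln d+O_\varepsilon(1).\tag{11}$$

When the overlap is only a negative power of $\ln d$, Theorem 1 gives nothing beyond (1). For square matrices there is another source of savings. If the columns fall into large groups with substantial intersections, then the transposed problem is easier. This leads to the next theorem.

**Theorem 2.** Let $0<\varepsilon\le1$, and let $d$ be sufficiently large in terms of $\varepsilon$. Let $A$ be an $n\times n$ 0-1 matrix with all row and column sums equal to $d$, such that

$$\sum_k\big((AA^T)_{ik}\big)^2\le\frac{d^3}{(\ln d)^{1+\varepsilon}}\qquad\text{for every row }i.\tag{12}$$

Then

$$\min\{z_{C(A)},z_{C(A^T)}\}\le\Big(\ln d-\frac\varepsilon{300}\ln\ln d+O(1)\Big)\frac nd.\tag{13}$$

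**Proof.** Both problems have fractional optimum $\tau=n/d$. Put

$$\theta=\ell^{\varepsilon/150},\qquad g=\ln\theta,\qquad\gamma=\theta^{-70}.$$

We seek a cover of size $(\ell-g/2+O(1))\tau$ for one of them.

Suppose that for some column $j$, at least $de^{-\theta^6}$ columns not yet removed meet $S_j$ in at least $\gamma d$ rows each. Remove these columns and call them a *cell* with *center* $j$. Repeat as long as possible, and call the remaining columns *free*. There are at most $\tau e^{\theta^6}$ cells, each with at most $d/\gamma$ columns.

Call a row *poor* if it lies in fewer than $d\theta^{-3}$ free columns, and *rich* otherwise. With $y(S)=\sum_{i\in S}y_i$, consider

$$\max\Big\{\sum_iy_i\ \Big|\ y(S_j)\le1\text{ for all }j,\ \ 0\le y_i\le\theta/d,\ \ y_i=0\text{ for rich }i\Big\}.\tag{14}$$

*Case 1: the value of (14) is at least $\tau/2$.* We cover the columns by rows. Take an optimal $y$ and sample rows with intensities $\ell/d-gy_i\ge0$. The expected number selected is at most $(\ell-g/2)\tau$.

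Column $j$ is missed with probability $\theta^{y(S_j)}/d$. By (3), and since $\sum_iy_i\le\tau$, the expected number of free columns missed is at most

$$\tau+\frac\theta d\sum_{j\text{ free}}y(S_j)\le\tau+\theta^{-2}\tau .$$

For a cell with center $j$, the total Poisson count in $S_j$ has mean between $\ell-g$ and $\ell$. Call the cell *short* if this count is at most $(1-\gamma/2)\ell$. Since $g\le\gamma\ell/4$, Chernoff's bound shows that this has probability at most $e^{-\gamma^2\ell/32}$.

Any cell can be covered greedily by at most $1+\gamma^{-1}\ln(d/\gamma)\le\ell^2$ rows of its center. As $\gamma^2\ell\ge\theta^{10}$, doing so for all short cells has expected cost $o(\tau)$.

Given that a particular column of a cell is missed, the count in the center is Poisson with mean at most $(1-\gamma)\ell$. The cell then fails to be short with probability at most $e^{-\gamma^2\ell/8}$. So the expected number of missed columns in cells that are not short is also $o(\tau)$. Adding one row for each remaining column proves (13) in this case.

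*Case 2: the value of (14) is less than $\tau/2$.* We cover the rows by columns. By duality, there are $x^0\ge0$ and $0\le v\le1$ with

$$(Ax^0)_i+v_i\ge1\ \text{ for poor }i,\qquad\sum_jx_j^0+\frac\theta d\sum_iv_i<\frac\tau2.\tag{15}$$

Put

$$h=\lceil\theta^5\rceil,\quad N=\theta^{15},\quad T=\theta^{16},\quad\delta=\theta^{-40}/\ell,\quad s=\ell-g.$$

Let $\rho_{ik}=(AA^T)_{ik}/d$. Let $\nu_{ik}=\rho_{ik}/d$ if $\rho_{ik}>\delta$, and $\nu_{ik}=0$ otherwise. We have $\sum_k\rho_{ik}=d$, and (12) gives

$$\sum_k\nu_{ik}\le\frac1{\delta d}\sum_k\rho_{ik}^2\le\theta^{-110}.\tag{16}$$

We run the process in two periods. The first has length $s-T$ and rates $1/d$, and starts with all rows active and of weight 1. At each moment we apply the following rules until neither is applicable.

(a) If the active rows of a column have total weight at least $d$, buy the column and freeze these rows.

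(b) Suppose that $Z$ is a nonempty set of active rows, and that every $i\in Z$ satisfies $\sum_k\nu_{ik}W_k\ge1/N$, where $k$ ranges over $Z$ and the frozen rows. Then freeze the rows of $Z$ and call them *marked*. No column is bought.

Let $w$ denote the weights at the end of this period, and put $X_j=d^{-1}\sum_{k\in S_j}w_k$. Then $\mathbb EX_j=1$, and rule (a) gives $X_j\le1+s-T\le\ell$.

The second period has length $T$ and rates $X_j/d$, so that

$$r_i=\frac1d\sum_k\rho_{ik}w_k .$$

At its start we freeze the active rows with $r_i\notin[1-1/T,\,2]$, and let $V$ be the set of rows that stay active. During this period only rule (a) is used.

The expected number of arrivals in the two periods is $s\tau$. Each purchase freezes weight at least $d$, so the expected number of purchases is at most $\tau$.

*Rows frozen without being covered.* Fix $i$. Condition on the event $\Omega_i$, of probability $e^{T-s}$, that no column containing $i$ arrives in the first period. During that period consider

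$$D_i=\frac1d\sum_{k:\ \rho_{ik}\le\delta}\rho_{ik}W_k .$$

By (16), it starts at a value of at least $1-\theta^{-110}$. It grows at a rate $\alpha$ equal to the contribution of the active rows. By rule (a), $\alpha\le1$, and each downward jump is at most $\delta$. The expected loss through jumps per unit time is at most $\alpha$.

Since $e^z\le1+z+z^2$ on $[0,1]$, the expectation of $e^{-uD_i}$ grows at relative rate at most $u^2\delta$ whenever $0\le u\le1/\delta$. At the end of the period, therefore,

$$\mathbb E\big[e^{u(1-D_i)}\mid\Omega_i\big]\le\exp(u\theta^{-110}+u^2\delta\ell)\le2\qquad(0\le u\le\theta T).\tag{17}$$

Row $i$ escapes the arrivals of the second period with conditional probability $e^{-Tr_i}$, and $r_i\ge D_i$. Hence

$$\Pr(i\text{ is uncovered after both periods})\le2e^{-s}=2\theta/d.\tag{18}$$

A row can be frozen without being covered in three ways.

- If $i$ is marked, then $r_i\ge D_i+1/N$, because the weights in rule (b) never change again. So $i$ is marked and stays uncovered with probability at most $2e^{-s-\theta}$.
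- The probability that $r_i>2$ and $i$ stays uncovered is at most $e^{-s-T}$.
- If $r_i<1-1/T$, then $e^{T(1-r_i)}\le e^{1-\theta}e^{\theta T(1-D_i)}$. By (17), this happens and $i$ stays uncovered with probability at most $2e^{1-\theta-s}$.

Thus the expected number of uncovered frozen rows is $o(\tau)$. Every other uncovered row is active at the end, with

$$W_i\ge e^{s-1}=d/(e\theta).\tag{19}$$

*The weights after the first period.* We claim that

$$\sum_{k,k'}\nu_{kk'}w_kw_{k'}\le\frac2N\sum_kw_k.\tag{20}$$

Consider any moment of the first period, before the rules are applied. Every nonempty set $Z$ of active rows contains a row for which the sum in (b) is at most $1/N$. At time 0 this follows from (16). Later it follows by continuity, since otherwise (b) would have been applicable slightly earlier.

Apply this to the set of all rows frozen at that moment, removing such rows one at a time. Do the same for the rows active at the end of the period. List these groups chronologically, each in reverse order of removal. Every listed row $i$ then satisfies $\sum_k\nu_{ik}w_k\le1/N$, where $k$ ranges over $i$ and its predecessors. All rows of positive weight are listed, so (20) follows.

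Since $\sum_jX_j^2=d^{-1}\sum_{k,k'}\rho_{kk'}w_kw_{k'}$, Lemma 1 and (20) give

$$\mathbb E\sum_j(X_j-1)^2\le2n/N+n(e^{\ell\delta}-1)\le3n/N.\tag{21}$$

For $i\in S_j$, put

$$P_{ij}=\frac1d\sum_{k\in S_j:\ \rho_{ik}>\delta}w_k,\qquad P_j=\frac1d\sum_{i\in S_j}w_iP_{ij}.$$

The sum of the $P_j$ is the left-hand side of (20). Call the incidence $(i,j)$ *sound* if

$$|X_j-1|\le\frac1h,\qquad P_j\le\frac1{10h^2},\qquad P_{ij}\le\frac1{10h}.$$

Let $b_i$ be the fraction of incidences of row $i$ that are not sound. Treating the three conditions in turn gives

$$\sum_iw_ib_i\le\sum_j\big(2h^2(X_j-1)^2+20h^2P_j+10hP_j\big).$$

By (20) and (21), this has expectation $O(n\theta^{-5})$. Consequently,

$$\mathbb E\sum_{i:\ b_i>\theta^{-3}/2}w_i=O(n\theta^{-2}).\tag{22}$$

Call a tuple *scattered* if $\rho_{kk'}\le\delta$ for the entries in any two of its positions. For a sound incidence $(i,j)$,

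$$d^{-h}\sum_{J\in S_j^h:\ (i,J)\text{ scattered}}w_J\ \ge\ X_j^h-\binom h2P_jX_j^{h-2}-hP_{ij}X_j^{h-1}\ \ge\ \frac14.\tag{23}$$

*The rich rows.* Condition on the first period, and apply Lemma 2 to the second with threshold $\delta'=\theta^{-30}$. The pair rates of this period satisfy $\rho'_{kk'}\le\ell\rho_{kk'}$, so scattered tuples are separated.

By rule (a), and since $r_k\le2$ on $V$, the final weight of $S_j\cap V$ is at most $d+2Td\le3Td$. The Cauchy–Schwarz inequality in each column then gives (4) for $\rho'$, with $M=6T$. Hence

$$\eta=O(\theta^{-4}),\qquad K=O(\theta^{56}).$$

For $i\in V$, let $f(J)=0$ unless $(i,J)$ is scattered. If it is, let $f(J)$ be $1/d$ times the number of free columns $j$ with $(i,j)$ sound and $J\in S_j^h$. This defines $Y_i$ and $\mu_i$. If $i$ is rich and $b_i\le\theta^{-3}/2$, then (23) gives $\mu_i\ge\theta^{-3}/8$.

For sound incidences $X_j^{h-b}\le3$. With $j,j'$ ranging over the free columns containing $i$, it follows that

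$$q_b\le9d^{-2-b}\sum_{j,j'}\ \ \sum_{I\in(S_j\cap S_{j'})^b:\ (i,I)\text{ scattered}}w_I .$$

Lemma 1, applied to the first period, gives $\mathbb E[w_iw_I]\le2$ for each of these terms. For each $j$, fewer than $de^{-\theta^6}$ free columns $j'$ have $|S_j\cap S_{j'}|\ge\gamma d$. Setting $q_b=0$ when $i\notin V$, we get

$$\sum_{b=1}^hK^b\,\mathbb E[w_iq_b]\le18\sum_{b=1}^hK^b\big(\gamma^b+e^{-\theta^6}\big)=O(\theta^{-14}),$$

because $K\gamma=O(\theta^{-14})$ and $h\ln K=o(\theta^6)$.

When $\mu_i\ge\theta^{-3}/8$, Chebyshev's inequality and (5) bound the conditional expectation of $W_i\mathbf 1\{Y_i<\mu_i/2\}$ by

$$O\Big(w_i\theta^{-4}+\theta^6w_i\sum_{b=1}^hK^bq_b\Big).$$

Together with (22), this shows that the rich rows of $V$ with $Y_i<\theta^{-3}/16$ have expected total final weight $O(n\theta^{-2})$. By (19), the expected number of them still active is $O(\tau/\theta)$.

*Completing the cover.* Put

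$$\varphi_j=d^{-h-1}\sum_{J\in S_j^{h+1}\text{ scattered}}W_J .$$

Lemma 1, applied to each period, gives $\mathbb E\varphi_j\le2$. Sample columns with intensities $\varphi_j/d+gx_j^0$. By (15), the expected cost is at most $(2+g/2)\tau$.

As in (9), an active row with $Y_i\ge\theta^{-3}/16$ receives intensity at least

$$(h+1)\frac{W_i}dY_i\ge\frac\theta{16e}\ge g .$$

It is thus missed with probability at most $1/\theta$. By (15) and (3), a poor row is missed with probability at most $1/\theta+v_i$. Using (18), the expected number of rows of these two kinds that remain is at most

$$\frac{2\theta}d\Big(\frac n\theta+\sum_iv_i\Big)\le3\tau .$$

We have shown that the expected number of other uncovered rows is $o(\tau)$. Adding one column for each remaining row gives a cover of expected size

$$\big(s+g/2+O(1)\big)\tau=\big(\ell-g/2+O(1)\big)\tau .\qquad‖$$

Theorem 2 bounds $z_{C(A)}$ itself whenever $A$ and $A^T$ define the same problem. Two classical applications of (1) are of this kind: domination in graphs, and covering by translates (see Bollobás, Janson and Riordan [4]).

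**Corollary.** Let $0<\varepsilon\le1$, and let $d$ be sufficiently large in terms of $\varepsilon$.

(i) Let $G$ be a $d$-regular graph on $n$ vertices, with at most $d^3/(\ln d)^{1+\varepsilon}$ closed walks of length four starting at each vertex. Then its total domination number, and hence its domination number, is at most the right-hand side of (13).

(ii) Let $S$ be a $d$-element subset of an abelian group of order $n$, with at most $d^3/(\ln d)^{1+\varepsilon}$ solutions of $s_1+s_2=s_3+s_4$ in $S$. Then the number of translates of $S$ needed to cover the group is at most the right-hand side of (13).

If these counts are at most $d^{3-\varepsilon}$, in (i) only on average over the vertices, then the bound improves to $n/d$ times (11).

**Proof.** In (i) use the adjacency matrix, which is symmetric. In (ii) use the incidence matrix of elements and translates, which negation in the group carries to its transpose. In each case the stated count is the left-hand side of (12). Its average over the rows, divided by $d^3$, bounds the overlap of the fractional cover $x_j=1/d$. Apply Theorems 2 and 1. ‖

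It remains to compare these bounds with what can actually occur. The following is the standard first-moment argument, which we include with its second-order term.

**Theorem 3.** Let $d$ be sufficiently large, and let $r\ge(\ln d)^2$ be an integer. There is a 0-1 matrix with column sums $d$ and row sums $r$, in which any two rows share at most one column, such that for unit costs

$$\frac{z_C}{z_F}\ge\ln d-\ln\ln d-\ln\ln r-3.\tag{24}$$

If $r=d$, the matrix can be chosen so that its transpose also satisfies (24).

**Proof.** Let $n\to\infty$ through multiples of $r$, and put $m=nd/r$. Give each row $r$ slots and each column $d$ slots, and match the row slots to the column slots uniformly at random. In this model, with $d$ and $r$ fixed, the numbers of cycles of lengths 2 and 4 converge to independent Poisson variables, by the usual moment computation (see Wormald [14]). With probability bounded away from 0 there are no such cycles. The matrix then has the required form, and $z_F=n/r$.

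Let $u=\lfloor\ell-\ln\ell-\ln\ln r-2\rfloor$. We may assume $u\ge1$, since otherwise (24) is trivial. Put $p=u/r$. Then

$$(1-p)^r\ge e^{-u-u^2/r}\ge e^{-u-1}\ge\frac{e\,\ell\ln r}d .$$

A fixed set of $pn$ columns is matched to a uniform set of $pmr$ row slots. Equivalently, we choose slots independently with probability $p$ and condition on their number. The conditioning event has probability at least $1/(mr+1)$. The expected number of covers of size $pn$ is therefore at most

$$\Big(\frac ep\Big)^{pn}(mr+1)\big(1-(1-p)^r\big)^m\le(mr+1)\exp\Big(\frac nr(2-e)\,\ell\ln r\Big),$$

which tends to 0. If $r=d$, the same estimate holds for the transpose. ‖

The optimal fractional cover $x_j=1/r$ of this matrix has overlap at most $1/r$. Let $R(d,L)$ be the supremum of $z_C/z_F$ over problems with largest column sum $d$ that have an optimal fractional cover of overlap at most $e^{-L}$. For large $d$ and $2\ln\ln d\le L\le\sqrt d$, Theorems 1 and 3 give

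$$\ln\frac dL-\ln\ln d-O(1)\ \le\ R(d,L)\ \le\ \ln\frac dL+2\ln\ln(L\ln d)+O(1).$$

Taking $L=\sqrt d$ shows that the coefficient of $\ln L$ in (6) cannot be improved. For overlap $d^{-\varepsilon}$, the worst ratio lies between $\ln d-(2+o(1))\ln\ln d$ and $\ln d-(1-o(1))\ln\ln d$; we leave the exact coefficient open. Finally, the matrices of Theorem 3 with $r=d$ satisfy (12), so $\ln\ln d$ is also the correct order of the saving in Theorem 2.

**References**

[1] N. Alon, B. Bollobás, J. H. Kim and V. H. Vu, "Economical Covers with Geometric Applications." *Proceedings of the London Mathematical Society*, 86, 2003, p. 273-301.

[2] E. Balas, "Optimal Integer and Fractional Covers: A Sharp Bound on Their Ratio." MSRR No. 475, Carnegie-Mellon University, May 1981. Revised version in *Mathematics of Operations Research*, 9, 1984, p. 1-5.

[3] E. Berger and R. Holzman, "A Sharp Bound on the Integrality Gap in the 3-Set Cover Problem." arXiv:2606.16921, 2026.

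[4] B. Bollobás, S. Janson and O. Riordan, "On Covering by Translates of a Set." *Random Structures and Algorithms*, 38, 2011, p. 33-67.

[5] V. Chvátal, "A Greedy Heuristic for the Set-Covering Problem." *Mathematics of Operations Research*, 4, 1979, p. 233-235.

[6] P. Frankl and V. Rödl, "Near Perfect Coverings in Graphs and Hypergraphs." *European Journal of Combinatorics*, 6, 1985, p. 317-326.

[7] T. Fujito and T. Okumura, "A Modified Greedy Algorithm for the Set Cover Problem with Weights 1 and 2." *Proceedings of ISAAC*, 2001.

[8] A. Gupta, E. Lee and J. Li, "A Local Search-Based Approach for Set Covering." arXiv:2211.04444, 2022.

[9] D. S. Johnson, "Approximation Algorithms for Combinatorial Problems." *Journal of Computer and System Sciences*, 9, 1974, p. 256-278.

[10] J. Kahn, "A Linear Programming Perspective on the Frankl–Rödl–Pippenger Theorem." *Random Structures and Algorithms*, 8, 1996, p. 149-157.

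[11] L. Lovász, "On the Ratio of Optimal Integral and Fractional Covers." *Discrete Mathematics*, 13, 1975, p. 383-390.

[12] S. K. Stein, "Two Combinatorial Covering Theorems." *Journal of Combinatorial Theory A*, 16, 1974, p. 391-397.

[13] L. Trevisan, "Non-Approximability Results for Optimization Problems on Bounded Degree Instances." *Proceedings of STOC*, 2001, p. 453-461.

[14] N. C. Wormald, "Models of Random Regular Graphs." *Surveys in Combinatorics*, Cambridge University Press, 1999, p. 239-298.
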